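\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathfrak{M}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}

\title{\LARGE\bf A short convergence proof for distributed generalized Nash equilibria computation in monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof that the two center-free algorithms of Yi and Pavel converge to a variational generalized Nash equilibrium (GNE) of a monotone game with affine coupling constraints. Their theorems are proved in full, with a set-valued pseudo-subdifferential, no Lipschitz assumption, matrix step-sizes, over-relaxation and inexactly solved subgames. The original analysis of the equality case splits the multiplier in two and simulates the algorithm in a larger space. We show that no such construction is needed. For each algorithm, three substitutions turn one exact step into a proximal inclusion in the variables that the players already hold. Convergence then follows by expanding one square and squeezing one scalar sequence.
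\end{abstract}

\section{Introduction}

Generalized Nash equilibria describe selfish agents that draw on common resources; see \cite{FK} for a survey. Over a network, each player knows only its own cost, its own feasible set and its own block of the shared constraint, so an equilibrium has to be found by exchanges between neighbours. Operator splitting methods for this task are given in \cite{YP0} for strongly monotone Lipschitz games, and in \cite{Pavel,BBG} under partial-decision information.

For games that are merely monotone, Yi and Pavel \cite{YP} proposed a proximal alternating direction method of multipliers (ADMM) for equality constraints and a parallel splitting algorithm for inequality constraints. Their main result is that both converge with fixed step-sizes \cite[Theorems 5 and 6]{YP}. Their proof first identifies the possible limits of each algorithm. It then analyzes an inexact preconditioned proximal point algorithm (PPPA) by means of resolvents, averaged operators and the Robbins--Siegmund lemma. Finally, for the ADMM, it introduces a second operator with four blocks, and constructs by induction an inexact PPPA trajectory from which the ADMM iterates can be recovered. We know of no other published proof.

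The closest related work is in convex optimization. Cai, Gu, He and Yuan \cite{CGHY} observed that ADMM is a proximal point method when the multiplier is updated between the two primal blocks. Proximal terms were added to this scheme in \cite{XCL}, and the corresponding preconditioner appears in \cite[Proposition 3.2]{YZLS} and \cite{SYZZ}. An inexact accelerated version is studied in \cite{YLHLT}. For the primal-dual method of \cite{CP}, the proximal point interpretation is due to He and Yuan \cite{HY}. These results concern convex programs and saddle functions, while a pseudo-subdifferential need not derive from either. The analyses in \cite{YZLS,SYZZ,YLHLT} also rest on the resolvent of the full primal-dual operator and its nonexpansiveness in the new metric.

The contributions of this paper are as follows.
(i): We recognize the distributed ADMM of \cite{YP} as a scheme of the type in \cite{CGHY,YZLS}. This removes the split multiplier, the second operator and the induction, and lets one operator serve both algorithms.
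(ii): We reduce the convergence argument to one elementary lemma. It needs neither maximality nor the resolvent of the primal-dual operator, no averaged operators, and no summation of squared residuals.
(iii): We prove that the operator has a zero, which \cite{YP} uses implicitly.
The two preconditioners are not new: the first is that of \cite{YZLS} with a matrix penalty, and the second is that of \cite{HY,YP}.

Section \ref{s:pre} lists the textbook facts we use, and Section \ref{s:game} sets up the game. Section \ref{s:alg} recalls the algorithms and describes their target set. Section \ref{s:conv} proves convergence, and Section \ref{s:end} concludes.

\section{Notations and preliminaries}\label{s:pre}

We write $\col(\cdot)$ for a stacked vector, $\mathbf 1$ for the all-ones vector in $\R^N$, and $\|u\|_G^2=\langle u,Gu\rangle$. The notation $G\succ0$ means that $G$ is symmetric positive definite. The normal cone of a closed convex set $C$ is $N_C$, with $N_C(u)=\emptyset$ for $u\notin C$; it is a maximally monotone operator. For $G\succ0$, the projection $P^G_C$ onto $C$ in the norm $\|\cdot\|_G$ is nonexpansive in that norm, and
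\begin{equation}\label{proj}
y=P^G_C(u)\iff G(u-y)\in N_C(y).
\end{equation}

The following standard facts are used only to put the game into operator form. In (F2) and (F3), $\Omega$ is closed and convex with nonempty interior.

(F1) \cite[Chapters 20, 21, 25]{BC} A maximally monotone operator $T$ has a closed graph, and for $R\succ0$ the map $(T+R)^{-1}$ is everywhere defined, single-valued and Lipschitz. The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other.

(F2) \cite[Theorems 23.4, 23.8]{Rock} Let $\varphi$ be proper, convex and finite on $\Omega$, and let $q$ be a convex quadratic. Then $\partial\varphi$ is nonempty on $\inte\Omega$. A point $y$ minimizes $\varphi+q$ over $\Omega$ if and only if $0\in\partial\varphi(y)+\nabla q(y)+N_\Omega(y)$.

(F3) \cite[Theorems 28.2, 28.3]{Rock} Let $X=\{x\in\Omega: Ax=\beta\}$ and $C=\R^m$, or let $X=\{x\in\Omega: Ax\le\beta\}$ and $C=\R^m_+$. Suppose $X\cap\inte\Omega\ne\emptyset$. Then $x$ minimizes $\langle g,\cdot\rangle$ over $X$ if and only if, for some $\nu$, we have $0\in g+A^T\nu+N_\Omega(x)$ and $Ax-\beta\in N_C(\nu)$.

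\section{Game formulation}\label{s:game}

There are $N$ players. Player $i$ chooses $x_i\in\Omega_i\subset\R^{n_i}$ and has a cost $f_i(x_i,x_{-i})$, which is finite on $\Omega=\prod_i\Omega_i$. It also holds $A_i\in\R^{m\times n_i}$ and $b_i\in\R^m$. Put $A=[A_1,\dots,A_N]$ and $\beta=\sum_i b_i$. The profile $x=\col(x_1,\dots,x_N)$ must lie in $X$, which is one of
\[
X^e=\{x\in\Omega: Ax=\beta\},\quad X^i=\{x\in\Omega: Ax\le\beta\}.
\]
We set $C=\R^m$ in the first case and $C=\R^m_+$ in the second. The pseudo-subdifferential is $\partial F(x)=\prod_i\partial_i f_i(x_i,x_{-i})$. A \emph{variational GNE} is a point $x\in X$ that minimizes $\langle g,\cdot\rangle$ over $X$ for some $g\in\partial F(x)$. By the subgradient inequality, no player gains from a feasible unilateral deviation at such a point.

\begin{assum}\label{a1}
Each $f_i$ is proper, lower semicontinuous and convex in $x_i$, and $\partial F$ is maximally monotone. Each $\Omega_i$ is closed and convex, and $X\cap\inte\Omega\neq\emptyset$.
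\end{assum}

\begin{assum}\label{a2}
A variational GNE exists.
\end{assum}

\begin{rem}
The interiority conditions of \cite{YP} imply ours in any game with $N\ge2$ players. For $X^i$ they include $\inte X^i\ne\emptyset$, which suffices. For $X^e$ they provide a point $u\in\inte\Omega$ and, for each $i$, a point $(y_i,u_{-i})\in X^e$. The midpoint of the points for $i=1,2$ lies in $X^e$. Its $j$th block is the midpoint of $u_j\in\inte\Omega_j$ and a point of $\Omega_j$, and so is interior. (With one player, a qualification such as ours has to be assumed directly, since otherwise there may be no multiplier.)
\end{rem}

Let $T=\partial F+N_\Omega$. By (F2), $\inte\Omega\subset\dom\partial F$, so $T$ is maximally monotone by (F1). By (F3), $x$ is a variational GNE if and only if, for some $\nu\in C$,
\begin{equation}\label{kkt}
0\in Tx+A^T\nu,\qquad Ax-\beta\in N_C(\nu).
\end{equation}

\section{Distributed GNE computation algorithms}\label{s:alg}

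In this section, we recall the algorithms of \cite{YP}, write them in stacked form, and define the operator whose zeros they seek.

\subsection{Communication graph and algorithm variables}

The players communicate over a connected undirected graph whose edges are oriented arbitrarily. Its incidence matrix $D$ has $D_{jl}=1$ and $D_{il}=-1$ if edge $l$ is $i\to j$, and is zero elsewhere. Player $i$ keeps a multiplier $\lambda_i\in\R^m$, and edge $l$ carries a variable $z_l\in\R^m$. The step-sizes are matrices $R_i,H_i,W_l\succ0$.

Let $z,\lambda,b$ be the stacked vectors and $R,H,W$ the block diagonal matrices formed from these data. Put
\[
w=\col(x,z,\lambda),\quad V=D\otimes I_m,\quad \Lambda=\diag(A_1,\dots,A_N).
\]
The residual $r(x,z)=\Lambda x+Vz-b$ has blocks $r_i(x,z)$, and player $i$ can evaluate $r_i$ locally. We fix $\rho\in(0,2)$, which includes the range $[1,2)$ of \cite{YP}, and tolerances $\mu_k\ge0$ with $\sum_k\mu_k<\infty$. The initial point $w_0$ is arbitrary.

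At iteration $k$, both algorithms form a price vector $p_k$ and a \emph{subgame}, in which player $i$ minimizes
\[
f_i(y_i,y_{-i})+\tfrac12\|y_i-x_{i,k}\|_{R_i}^2+p_{i,k}^TA_iy_i
\]
over $y_i\in\Omega_i$. By (F2), its Nash equilibria are the solutions of
\begin{equation}\label{sub}
R(x_k-\hat x_k)\in T\hat x_k+\Lambda^Tp_k .
\end{equation}
By (F1), there is exactly one solution $\hat x_k$. The players compute any $\tilde x_k$ with $\|\tilde x_k-\hat x_k\|\le\mu_k$.

\subsection{Proximal ADMM for $X=X^e$}

\begin{alg}[\cite{YP}]\label{alg1}\mbox{}\\
\textbf{Step 1:} With $p_k=\lambda_k+Hr(x_k,z_k)$, compute $\tilde x_k$ and set $x_{k+1}=x_k+\rho(\tilde x_k-x_k)$.\\
\textbf{Step 2:} Set $\lambda_{i,k+1}=\lambda_{i,k}+\rho H_ir_i(\tilde x_k,z_k)$.\\
\textbf{Step 3:} Form
\[
s_{i,k}=\tfrac1\rho\lambda_{i,k+1}+\tfrac{\rho-1}{\rho}\lambda_{i,k}+H_ir_i(\tilde x_k,z_k),
\]
and on each edge $l:i\to j$ set $z_{l,k+1}=z_{l,k}-\rho W_l(s_{j,k}-s_{i,k})$.
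\end{alg}

Inserting Step 2 into Step 3 gives $s_k=\lambda_k+2Hr(\tilde x_k,z_k)$. Hence Algorithm \ref{alg1} reads
\begin{equation}\label{relax}
w_{k+1}=w_k+\rho(\tilde w_k-w_k),\quad \tilde w_k=\col(\tilde x_k,\tilde z_k,\tilde\lambda_k),
\end{equation}
where
\begin{equation}\label{c1}
\begin{aligned}
\tilde\lambda_k&=\lambda_k+Hr(\tilde x_k,z_k),\\
\tilde z_k&=z_k-WV^T(2\tilde\lambda_k-\lambda_k).
\end{aligned}
\end{equation}

\subsection{Proximal parallel splitting algorithm for $X=X^i$}

\begin{alg}[\cite{YP}]\label{alg2}\mbox{}\\
\textbf{Step 1a:} With $p_k=\lambda_k$, compute $\tilde x_k$.\\
\textbf{Step 1b:} On each edge $l:i\to j$ set $\tilde z_{l,k}=z_{l,k}-W_l(\lambda_{j,k}-\lambda_{i,k})$.\\
\textbf{Step 2:} Set
\[
\tilde\lambda_{i,k}=P^{H_i^{-1}}_{C}\big[\lambda_{i,k}+H_ir_i(2\tilde x_k-x_k,\,2\tilde z_k-z_k)\big],
\]
and update all variables by \eqref{relax}.
\end{alg}

In stacked form,
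\begin{equation}\label{c2}
\begin{aligned}
\tilde z_k&=z_k-WV^T\lambda_k,\\
\tilde\lambda_k&=P^{H^{-1}}_{C^N}\big[\lambda_k+Hr(2\tilde x_k-x_k,\,2\tilde z_k-z_k)\big].
\end{aligned}
\end{equation}

\subsection{The target set}

Define
\[
\M w=\begin{pmatrix}Tx+\Lambda^T\lambda\\ V^T\lambda\\ -r(x,z)+N_{C^N}(\lambda)\end{pmatrix}.
\]
This is the operator $\M^e$ of \cite{YP} when $C=\R^m$, and the operator $\M^i$ when $C=\R^m_+$.

\begin{lem}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, $\M$ is monotone, has a closed graph, and has a zero. At every zero, $x$ is a variational GNE and $\lambda=\mathbf1\otimes\nu$ with $\nu\in C$.
\end{lem}

\textbf{Proof:} $\M$ is the sum of $T\times0\times N_{C^N}$, a skew-symmetric linear map and a constant. So it is monotone and its graph is closed.

Since the graph of the network is connected, $\ker V^T$ consists of the vectors $\mathbf1\otimes\nu$. Its orthogonal complement $\ran V$ consists of the vectors whose $N$ blocks sum to zero. Thus $0\in\M w$ means that $\lambda=\mathbf1\otimes\nu$, that $0\in Tx+A^T\nu$, and that every $r_i(x,z)$ lies in the convex cone $N_C(\nu)$. As $\sum_ir_i(x,z)=Ax-\beta$, this implies \eqref{kkt}.

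Conversely, Assumption \ref{a2} gives a solution $(x,\nu)$ of \eqref{kkt}. The blocks of $\frac1N\mathbf1\otimes(Ax-\beta)-(\Lambda x-b)$ sum to zero, so this vector equals $Vz$ for some $z$. Then $r_i(x,z)=\frac1N(Ax-\beta)\in N_C(\nu)$ for all $i$, and $\col(x,z,\mathbf1\otimes\nu)$ is a zero. \hfill$\Box$

\section{Convergence analysis}\label{s:conv}

For either algorithm, let $\hat w_k=\col(\hat x_k,\hat z_k,\hat\lambda_k)$ be the point that \eqref{c1} or \eqref{c2} produces from the same $w_k$ when $\tilde x_k$ is replaced by $\hat x_k$. In those formulas $\tilde x_k$ passes only through fixed matrices, translations and a fixed projection. Hence there is a constant $c$, independent of $k$, with
\begin{equation}\label{err}
\|\tilde w_k-\hat w_k\|\le c\,\mu_k .
\end{equation}
We will show that the exact step $\delta_k=w_k-\hat w_k$ satisfies
\begin{equation}\label{ppa}
\Phi\delta_k\in\M\hat w_k
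\end{equation}
for a fixed matrix $\Phi\succ0$. The next lemma says that this is enough. For maximally monotone operators its statement is classical \cite{GT,EB}, and the proof is a pared-down quasi-Fej\'er argument in the sense of \cite{Comb}.

\begin{lem}\label{l2}
Let $\M$ be a monotone operator on a Euclidean space that has a closed graph and a zero. Let $\Phi\succ0$, $\rho\in(0,2)$ and $\sum_k\mu_k<\infty$. If \eqref{relax}, \eqref{err} and \eqref{ppa} hold, then $w_k$ converges to a zero of $\M$.
\end{lem}

\textbf{Proof:} Fix any zero $w^*$, and put
\[
a_k=\|w_k-w^*\|_\Phi,\qquad d_k=\|w_k-\rho\delta_k-w^*\|_\Phi .
\]
Monotonicity and \eqref{ppa} give $\langle\Phi\delta_k,w_k-\delta_k-w^*\rangle\ge0$. Expanding $d_k^2$, we obtain
\begin{equation}\label{sq}
\rho(2-\rho)\|\delta_k\|_\Phi^2\le a_k^2-d_k^2 .
\end{equation}
The numbers $\varepsilon_k=\rho\|\tilde w_k-\hat w_k\|_\Phi$ are summable by \eqref{err}. Since $w_{k+1}=w_k-\rho\delta_k+\rho(\tilde w_k-\hat w_k)$, the triangle inequality and \eqref{sq} give
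\begin{equation}\label{squeeze}
a_{k+1}-\varepsilon_k\le d_k\le a_k .
\end{equation}
So $a_k+\sum_{j\ge k}\varepsilon_j$ is nonincreasing, and $a_k$ converges. By \eqref{squeeze}, $d_k$ has the same limit. By \eqref{sq}, $\|\delta_k\|_\Phi\to0$.

The bounded sequence $w_k$ has a subsequence converging to some $w^\circ$. Along it, $(\hat w_k,\Phi\delta_k)\to(w^\circ,0)$, so $0\in\M w^\circ$ because the graph is closed. Now take $w^*=w^\circ$. Then $a_k$ converges and has a subsequence tending to zero, so $w_k\to w^\circ$. \hfill$\Box$

It remains to verify \eqref{ppa}. We drop the index $k$ and write $\delta=\col(\delta_x,\delta_z,\delta_\lambda)$.

\subsection{Convergence analysis for $X=X^e$}

\begin{thm}[{\cite[Theorem 5]{YP}}]\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold with $X=X^e$, and let $R-\Lambda^TH\Lambda\succ0$ and $W^{-1}-V^THV\succ0$. Then every sequence $w_k$ generated by Algorithm \ref{alg1} converges to a zero $\col(x^*,z^*,\lambda^*)$ of $\M$. Here $x^*$ is a variational GNE and $\lambda^*=\mathbf1\otimes\nu$ with $\nu\in\R^m$.
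\end{thm}

\textbf{Proof:} By \eqref{sub} and \eqref{c1}, the exact step satisfies
\begin{align*}
R\delta_x&\in T\hat x+\Lambda^Tp,\\
W^{-1}\delta_z&=V^T(2\hat\lambda-\lambda),\\
H^{-1}\delta_\lambda&=-r(\hat x,z).
\end{align*}
Comparing $p=\lambda+Hr(x,z)$ with $\hat\lambda=\lambda+Hr(\hat x,z)$ gives $p=\hat\lambda+H\Lambda\delta_x$. Substitute this in the first line, $2\hat\lambda-\lambda=\hat\lambda-\delta_\lambda$ in the second, and $z=\hat z+\delta_z$ in the third:
\begin{align*}
(R-\Lambda^TH\Lambda)\delta_x&\in T\hat x+\Lambda^T\hat\lambda,\\
W^{-1}\delta_z+V^T\delta_\lambda&=V^T\hat\lambda,\\
V\delta_z+H^{-1}\delta_\lambda&=-r(\hat x,\hat z).
\end{align*}
This is \eqref{ppa} with
\[
\Phi=\Phi_1=\begin{pmatrix}R-\Lambda^TH\Lambda&0&0\\0&W^{-1}&V^T\\0&V&H^{-1}\end{pmatrix}.
\]
We have $\Phi_1\succ0$, since $\langle w,\Phi_1w\rangle$ equals
\[
\|x\|^2_{R-\Lambda^TH\Lambda}+\|z\|^2_{W^{-1}-V^THV}+\|\lambda+HVz\|^2_{H^{-1}} .
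\]
Lemmas \ref{l1} and \ref{l2} now give the result. \hfill$\Box$

\begin{rem}
In \cite{YP} the multiplier is represented by two variables $\eta$ and $\theta$. Adding their update rules shows that $\eta+\theta+HVz$ is constant along the exact iteration. The fourth block therefore has no dynamics of its own, which explains why three blocks suffice.
\end{rem}

\subsection{Convergence analysis for $X=X^i$}

\begin{thm}[{\cite[Theorem 6]{YP}}]\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold with $X=X^i$, and let
\[
\Phi_2=\begin{pmatrix}R&0&-\Lambda^T\\0&W^{-1}&-V^T\\-\Lambda&-V&H^{-1}\end{pmatrix}\succ0 .
\]
Then every sequence $w_k$ generated by Algorithm \ref{alg2} converges to a zero $\col(x^*,z^*,\lambda^*)$ of $\M$. Here $x^*$ is a variational GNE and $\lambda^*=\mathbf1\otimes\nu$ with $\nu\in\R^m_+$.
\end{thm}

\textbf{Proof:} By \eqref{sub}, \eqref{c2} and \eqref{proj}, the exact step satisfies
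\begin{align*}
R\delta_x&\in T\hat x+\Lambda^T\lambda,\\
W^{-1}\delta_z&=V^T\lambda,\\
H^{-1}\delta_\lambda&\in-r(2\hat x-x,\,2\hat z-z)+N_{C^N}(\hat\lambda).
\end{align*}
Substitute $\lambda=\hat\lambda+\delta_\lambda$, $2\hat x-x=\hat x-\delta_x$ and $2\hat z-z=\hat z-\delta_z$:
\begin{align*}
R\delta_x-\Lambda^T\delta_\lambda&\in T\hat x+\Lambda^T\hat\lambda,\\
W^{-1}\delta_z-V^T\delta_\lambda&=V^T\hat\lambda,\\
-\Lambda\delta_x-V\delta_z+H^{-1}\delta_\lambda&\in-r(\hat x,\hat z)+N_{C^N}(\hat\lambda).
\end{align*}
This is \eqref{ppa} with $\Phi=\Phi_2$. Lemmas \ref{l1} and \ref{l2} now give the result. \hfill$\Box$

\begin{rem}\label{r:semi}
The proofs of both theorems are now complete. With a few more lines, the matrices $R-\Lambda^TH\Lambda$, $W^{-1}-V^THV$ and $\Phi_2$ may be allowed to be only positive semidefinite, as long as $R,H,W\succ0$. The Appendix proves this by adapting the treatment of degenerate preconditioners in \cite{BCLN} to inexact steps.
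\end{rem}

\section{Conclusions}\label{s:end}

We gave a self-contained proof of the convergence theorems of \cite{YP}. In the players' own variables, the two algorithms satisfy the same inclusion \eqref{ppa} and differ only in the cone $C$ and the matrix $\Phi$. The subgame errors enter only through the triangle inequality in \eqref{squeeze}. The argument uses a fixed metric and a fixed operator, so delayed information and switching graphs would require further ideas.

\section*{Appendix}

\textbf{Proof of Remark \ref{r:semi}:} The derivations of \eqref{err} and \eqref{ppa} are unchanged, and $\Phi$ is now positive semidefinite. Write $\Phi w=\col(u_1,u_2,u_3)$. The exact step of Algorithm \ref{alg1} is
\begin{gather*}
\hat x=(T+R)^{-1}\big(u_1-\Lambda^TH(u_3-b)\big),\\
\hat\lambda=H(u_3+\Lambda\hat x-b),\qquad \hat z=W(u_2-2V^T\hat\lambda),
\end{gather*}
and that of Algorithm \ref{alg2} is
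\begin{gather*}
\hat x=(T+R)^{-1}u_1,\qquad \hat z=Wu_2,\\
\hat\lambda=P^{H^{-1}}_{C^N}\big[H(u_3+2\Lambda\hat x+2V\hat z-b)\big].
\end{gather*}
In both cases $\hat w_k$ is a fixed Lipschitz function of $\Phi w_k$, by (F1).

The first paragraph of the proof of Lemma \ref{l2} holds for the seminorm $\|\cdot\|_\Phi$. So $\|w_k-w^*\|_\Phi$ converges for each zero $w^*$, and $\|\delta_k\|_\Phi\to0$. Since $\|\Phi v\|\le\|\Phi\|^{1/2}\|v\|_\Phi$, the sequence $\Phi w_k$ is bounded and $\Phi\delta_k\to0$. Hence $\hat w_k$ is bounded, and a cluster point $w^\circ$ of it is a zero of $\M$ by \eqref{ppa}.

Along the corresponding subsequence $\|w_k-w^\circ\|_\Phi\to0$, so the same holds for the whole sequence. Thus $\Phi w_k$ converges, and so does $\hat w_k$, necessarily to $w^\circ$. By \eqref{err}, $\tilde w_k\to w^\circ$. Finally,
\[
w_{k+1}-w^\circ=(1-\rho)(w_k-w^\circ)+\rho(\tilde w_k-w^\circ)
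\]
with $|1-\rho|<1$, which gives $w_k\to w^\circ$. \hfill$\Box$

\end{document}
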